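# LEBESGUE TYPE INEQUALITIES FOR INCOHERENT DICTIONARIES IN AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, Elad and Temlyakov proved a Lebesgue type inequality with an absolute constant for the Orthogonal Greedy Algorithm with respect to an incoherent dictionary in a Hilbert space. We determine in which norms such an inequality holds with no extra iterations. Consider a normalized dictionary of coherence $M$ in a Banach space, and let $(2m-1)M\le 1-\gamma$ with $\gamma>0$. We find the Lebesgue constant of the first $m$ steps of the Quasi-Orthogonal Greedy Algorithm, up to factors depending only on $\gamma$. The range of $m$ and the order $\gamma^{-2}$ of the upper bound are sharp in the class of Banach spaces. Within this range, we extend the Konyagin–Temlyakov characterization of greedy bases to redundant dictionaries. We also find the order of the $L_p$ Lebesgue constants, $1<p<\infty$, of the Orthogonal Greedy Algorithm for uniformly bounded dictionaries.

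## 1. Introduction

Lebesgue's classical inequality says that, in the uniform norm, a Fourier sum of order $n$ is within a factor $O(\ln n)$ of the best trigonometric approximation of that order. In nonlinear approximation, a Lebesgue type inequality compares the error of an algorithm with the best $m$-term error
$$\sigma_m(f):=\inf_{s\in\Sigma_m}\|f-s\|.$$
Here $\Sigma_m$ consists of the linear combinations of at most $m$ elements of a dictionary $\mathcal D$, and $\Sigma_0=\{0\}$.

Let $X$ be a real or complex Banach space. By a *dictionary* we mean a set $\mathcal D\subset X$ together with functionals $F_g\in X^*$, $g\in\mathcal D$, such that
$$F_g(g)=1,\qquad \beta:=\sup_g\|g\|\cdot\sup_g\|F_g\|<\infty .$$
Density of the span will not be needed. The usual normalization $\|g\|=\|F_g\|=1$ gives $\beta=1$. In a Hilbert space we take $\|g\|=1$ and $F_g=\langle\cdot,g\rangle$. Put
$$M:=\sup_{g\ne h}|F_g(h)|,\qquad \|f\|_{\mathcal D}:=\sup_g|F_g(f)|,\qquad \sigma_k(f)_{\mathcal D}:=\inf_{s\in\Sigma_k}\|f-s\|_{\mathcal D}.$$
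The number $M$ is the *coherence* of $\mathcal D$. If $A\subset\mathcal D$ is finite and $(\#A-1)M<1$, there is a unique $P_Af\in\operatorname{span}A$ with $F_g(f-P_Af)=0$ for all $g\in A$. We write $Q_A:=I-P_A$.

**Weak Quasi-Orthogonal Greedy Algorithm (WQOGA)** (see [ST], [T3]). *Fix $t\in(0,1]$. Let $S_0:=\emptyset$ and $f_0:=f$. At step $n\ge1$ choose $g\in\mathcal D\setminus S_{n-1}$ with $|F_g(f_{n-1})|\ge t\|f_{n-1}\|_{\mathcal D}$, and set*
$$S_n:=S_{n-1}\cup\{g\},\qquad f_n:=Q_{S_n}f .$$

When $t=1$ we assume that the supremum defining $\|f\|_{\mathcal D}$ is always attained. In a Hilbert space the algorithm with $t=1$ is the Orthogonal Greedy Algorithm (OGA). For $1\le m\le\#\mathcal D$, the *Lebesgue constant* $L_m$ is the least $L$ such that
$$\|f_k\|\le L\sigma_k(f),\qquad 0\le k\le m,$$
for every $f\in X$ and every realization of the algorithm.

We first recall the results for the OGA in Hilbert spaces. The papers [GMS] and [Tr] give $L_m\le Cm^{1/2}$ for $m\le c/M$. Donoho, Elad and Temlyakov [DET] removed the factor $m^{1/2}$ at the cost of extra iterations:
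$$\|f_{[m\log m]}\|\le24\sigma_m(f),\qquad m\le0.05M^{-2/3}.\tag{1.1}$$
Temlyakov and Zheltov [TZ] widened the range of $m$, and Livshitz [L] then proved
$$\|f_{2m}\|\le3\sigma_m(f),\qquad m\le1/(20M).\tag{1.2}$$
See [S] for refinements of the constants and [Z] for an analogue under the restricted isometry property.

Less is known in Banach spaces. For normalized dictionaries, $t=1$ and $m\le1/(3M)$, Savu and Temlyakov [ST] proved that $\|f_m\|_{\mathcal D}\le13.5\,\sigma_m(f)_{\mathcal D}$. In the norm of $X$ this gives $L_m\le Cm$; see also [MMRT, Section 5]. The results of [LT] and [T2] concern a different algorithm, require uniform smoothness, and use extra iterations.

For bases, where $M=0$ and our algorithm is thresholding, the theory is complete. Konyagin and Temlyakov [KT] showed that $L_m$ is bounded exactly when the basis is unconditional and democratic. Albiac, Ansorena and Berná [AAB, Theorem 1.5] found the order of $L_m$ for every basis. We prove the corresponding theorems for incoherent dictionaries.

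Define
$$\varphi(k):=\sup\Big\{\Big\|\sum_{g\in A}a_gg\Big\|:\ \#A\le k,\ |a_g|\le1\Big\},$$
$$\kappa_m:=\sup_{\#A\le m}\|Q_A\|,\qquad \lambda_m:=\max_{1\le k\le m}\ \varphi(k)\sup_{\|f\|\le1}\sigma_{k-1}(f)_{\mathcal D}.$$
These parameters do not refer to the algorithm. For a basis, $\sigma_{k-1}(f)_{\mathcal D}$ is the $k$th largest modulus of a coefficient of $f$, and $\lambda_m$ is the squeeze symmetry parameter of [AAB]. Our hypothesis on the coherence is
$$\gamma:=1-(m-1)M-mM/t>0.\tag{1.3}$$
For $t=1$ it reads $(2m-1)M<1$.

**Theorem 1.** *For every Banach space and every dictionary satisfying (1.3),*
$$\max\Big\{\kappa_m,\ \frac{\lambda_m}{10^5\beta}\Big\}\le L_m\le\kappa_m+\frac{576}{t\gamma^2}\,\lambda_m .$$

Thus $L_m\asymp\kappa_m+\lambda_m$ for each individual dictionary, with constants depending only on $t,\gamma,\beta$. Proposition 2.1 shows that, for $t=1$, the upper bound fails at $\gamma=0$ and the order $\gamma^{-2}$ cannot be improved in the class of Banach spaces. The numerical constants have not been optimized.

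Boundedness of $L_m$ can be expressed through the democracy parameter
$$\mu_m:=\sup\Big\{\Big\|\sum_{g\in A}g\Big\|\Big/\Big\|\sum_{g\in B}g\Big\|:\ 1\le\#A\le\#B\le m\Big\}.$$

**Theorem 2.** *Under (1.3),*
$$\gamma\mu_m\le\lambda_m\le10^7\beta\kappa_m^2\mu_m^2 .$$
*Consequently, for any family of spaces, dictionaries and integers $m$ with $t$ fixed, $\beta$ bounded and $\gamma$ bounded away from zero, $L_m$ is bounded if and only if both $\kappa_m$ and $\mu_m$ are bounded.*

In a Hilbert space both conditions hold automatically. We obtain the following strengthening of (1.1) and (1.2) as a special case.

**Corollary 1.** *In a Hilbert space, (1.3) implies $\|f_m\|\le(1+1728\,t^{-1}\gamma^{-2})\sigma_m(f)$. If $t=1$ and $m\le1/(20M)$, then $\|f_m\|\le2\sigma_m(f)$.*

Theorem 1 also allows us to run the ordinary (weak) OGA and measure both errors in another norm. Let $\mathcal D$ consist of functions on a probability space with $\|g\|_2=1$ and $\|g\|_\infty\le K$, and let $F_g(f)=\int f\bar g$. Define the Nikol'skii constant
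$$N_m(p):=\sup_{0\ne s\in\Sigma_m}\|s\|_p/\|s\|_2 .$$

**Theorem 3.** *Let such a dictionary satisfy (1.3). Let $2\le p<\infty$ and $p'=p/(p-1)$. Then, both in $X=L_p$ and in $X=L_{p'}$,*
$$c(p)K^{-1}N_m(p)\le L_m\le1730\,t^{-1}\gamma^{-2}N_m(p),$$
*where $c(p)>0$ depends only on $p$.*

For the trigonometric system, $N_m(p)\asymp m^{1/2-1/p}$, and we recover the order found in [T1].

**Remark 1.** The constant $N_m(4)$ can be bounded for very redundant dictionaries. Suppose the scalars are real, the elements of $\mathcal D$ take values $\pm1$, and every product of two or four distinct elements has mean at most $\varepsilon\le1/16$ in modulus. Expanding the fourth power of an $m$-term sum gives
$$\Big\|\sum a_gg\Big\|_4^4\le(3+\varepsilon m^2)\Big(\sum a_g^2\Big)^2 .$$
Hence the OGA satisfies $\|f_m\|_q\le C(q)\sigma_m(f)_{L_q}$ for $4/3\le q\le4$ and $m\le\varepsilon^{-1/2}$. By Hoeffding's inequality, random signs on $d$ points give such dictionaries of size exponential in $\varepsilon^2d$.

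The proof of Theorem 1 follows the outline used for bases in [KT] and [AAB]. The new difficulty is that each coefficient is disturbed by all the others, and a few very large ones can distort the rest. For the upper bound we remove the large coefficients of the error by a short approximation in $\|\cdot\|_{\mathcal D}$. For the lower bound we reduce to small $mM$ and absorb the disturbance into $\lambda_m$ itself.

## 2. Proofs

We assume (1.3) everywhere except in Proposition 2.1. It implies $mM<t$ and $(m-1)M<1/2$.

A sum $\sum_{g\in A}a_gg$ with $\#A\le n$ is called an *$n$-term sum*, and $\max|a_g|$ is its *height*. The height refers to the given representation. An $n$-term sum of height $a$ has norm at most $a\varphi(n)$. The first lemma is standard.

**Lemma 2.1.** *Let $s=\sum_{g\in A}a_gg$ be an $n$-term sum of height $a$, and put $a_h=0$ for $h\notin A$. Then*
$$|F_h(s)-a_h|\le M\sum_{g\ne h}|a_g|\le nMa,\qquad h\in\mathcal D,\tag{2.1}$$
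$$\max_{h\in A}|F_h(s)|\ge(1-(n-1)M)a.\tag{2.2}$$
*If $\#A\le m$, then*
$$P_Af\ \text{ has height at most }\ 2\max_{g\in A}|F_g(f)|.\tag{2.3}$$

*Proof.* Inequality (2.1) follows from the definition of $M$. Applying it to an $h$ with $|a_h|=a$ gives (2.2). By (2.2), the linear system defining $P_Af$ is nonsingular when $(\#A-1)M<1$. Taking $s=P_Af$ in (2.2) gives (2.3). □

A sum of exactly $l\ge k$ terms equals $l/k$ times the average of its subsums of $k$ terms. Therefore
$$\varphi(l)\le(l/k)\varphi(k),\qquad1\le k\le l.\tag{2.4}$$
Since $\sigma_k(f)_{\mathcal D}$ is nonincreasing in $k$, it follows that $\lambda_m\le(m/n)\lambda_n$ for $n\le m$. Also $\lambda_1=\beta$, so all $\lambda_n$ are finite.

**Lemma 2.2.** *Let $0<\theta\le1$. There is an integer $n$ with $\theta m/2\le n\le m$ such that $n=1$ or $nM\le\theta$. Consequently, if $\Lambda\ge\beta$ and $\lambda_n\le\Lambda$ for all $n\le m$ with $nM\le\theta$, then $\lambda_m\le2\Lambda/\theta$.*

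*Proof.* If $mM\le\theta$, take $n=m$. Otherwise take $n=\max\{1,\lfloor\theta/M\rfloor\}$, which is at least $\theta/(2M)\ge\theta m/2$. The second statement follows from $\lambda_m\le(m/n)\lambda_n$. □

The next lemma is the usual exact recovery argument in the presence of noise; compare [Tr] and [ST].

**Lemma 2.3.** *Let $\#V\le l$ and $\gamma':=1-(l-1)M-lM/t>0$. Let $u=r+z$, where $\|r\|_{\mathcal D}\le\delta$ and $z$ is a sum over $V$ of height $a$. If $|F_h(u)|\ge t\|u\|_{\mathcal D}$ for some $h\notin V$, then*
$$a\le\frac{2\delta}{t\gamma'},\qquad t\|u\|_{\mathcal D}\le\delta+lMa.$$

*Proof.* Both assertions follow from the chain
$$t\big((1-(l-1)M)a-\delta\big)\le t\|u\|_{\mathcal D}\le|F_h(u)|\le\delta+lMa,$$
which holds by Lemma 2.1. □

**Proof of the upper bound in Theorem 1.** The asserted bound is at least $1$ and is nondecreasing in $m$. So it suffices to estimate $\|f_m\|$.

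Write $f=s+e$ with $s\in\operatorname{span}T$ and $\#T=m$. Put $S=S_m$ and
$$k=\#(S\setminus T)=\#(T\setminus S).$$
If $k=0$, then $f_m=Q_Se$ and $\|f_m\|\le\kappa_m\|e\|$. Let $k\ge1$ and set $j:=\lceil\gamma k/4\rceil-1$, so that $0\le j<k$. For $\delta>\sigma_j(e)_{\mathcal D}$ write
$$e=s'+r,\qquad s'\in\operatorname{span}T',\quad\#T'\le j,\quad\|r\|_{\mathcal D}\le\delta .$$
Take $V=T\cup T'$ and $l=m+j$. Since $j<\gamma k/4$ and $kM<t$, the number $\gamma'$ of Lemma 2.3 satisfies
$$\gamma'\ge\gamma-2jM/t\ge\gamma/2.$$

Because $k>j$, the algorithm selects an element outside $V$. Suppose this first happens at step $n+1\le m$. Then $f_n=r+z$ with $z\in\operatorname{span}V$. By Lemma 2.3 and $lM<t$,
$$z\ \text{ has height at most }\ \frac{4\delta}{t\gamma},\qquad\|f_n\|_{\mathcal D}\le\frac{5\delta}{t\gamma}.\tag{2.5}$$

Put $J=S\cap T$ and $A=J\cup T'$. Then $\#A\le m-k+j\le m$. Since $f_m=Q_Sf_n$ and $Q_Ae=Q_Ar$, we have
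$$w:=f_m-Q_Ae=z-P_Sf_n+P_Ar .$$
By (2.3) and (2.5), $w$ is a sum over $S\cup V$ of height at most $\eta:=16\delta/(t\gamma)$.

Let $w'$ be the part of this sum outside $J$. It has at most $2k+j\le3k$ terms. Since $J\subset S\cap A$, we have $F_g(w)=0$ for $g\in J$. Hence
$$w=Q_Jw=w'-P_Jw'.$$
By (2.1) and (2.3), the height of $P_Jw'$ is at most $6kM\eta$. Now (2.4) gives
$$\|w\|\le\eta\varphi(3k)+6kM\eta\,\varphi(m)\le9\eta\varphi(k)\le\frac{36\eta}{\gamma}\varphi(j+1).$$
Thus
$$\|f_m\|\le\kappa_m\|e\|+\frac{576}{t\gamma^2}\,\delta\,\varphi(j+1).$$
Let $\delta\downarrow\sigma_j(e)_{\mathcal D}$ and use $\varphi(j+1)\sigma_j(e)_{\mathcal D}\le\lambda_m\|e\|$. Taking the infimum over $s$ completes the proof. □

The following lemma shows that very large coefficients account for only a small part of $\lambda_n$. It is used for the lower bound and for Theorem 2.

**Lemma 2.4.** *Let $2\le k\le n\le m$ and $nM\le\theta\le10^{-3}$. Let $\|f\|\le1$ and $\alpha:=\sigma_{k-1}(f)_{\mathcal D}>0$. Write*
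$$f=\sum_{g\in T}s_gg+r,\qquad\#T\le k-1,\quad\|r\|_{\mathcal D}\le2\alpha,$$
*and put $E:=\{g\in T:|s_g|>15\alpha\}$. Then*
$$\alpha\varphi(k)\le\lambda_n,\qquad\alpha\varphi(\#E)\le\lambda_n/12 .$$

*Proof.* The first inequality holds by definition. For the second, we may assume $i:=\#E\ge1$. If $y\in\Sigma_{i-1}$, then $\sum_Ts_gg-y$ is a $2k$-term sum of height greater than $15\alpha$. By (2.2),
$$\|f-y\|_{\mathcal D}\ge15\alpha(1-2\theta)-2\alpha\ge12\alpha .$$
Hence $12\alpha\varphi(i)\le\varphi(i)\sigma_{i-1}(f)_{\mathcal D}\le\lambda_n$. □

**Proof of the lower bound in Theorem 1.** We first show that $\kappa_m\le L_m$, by the device used for bases. Let $1\le k=\#A\le m$, $e\in X$, and
$$f=e+\rho\sum_{g\in A}g,\qquad\rho>2\|e\|_{\mathcal D}/(t\gamma).$$
As long as $S_n$ is a proper subset of $A$, the element $f_n-e$ is a sum over $A$ with a coefficient equal to $\rho$. By Lemma 2.3 the next selected element lies in $A$. Therefore $f_k=Q_Ae$, while $\sigma_k(f)\le\|e\|$. This proves $\kappa_m\le L_m$.

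To estimate $\lambda_m$, take $\theta=10^{-3}$ and adopt the hypotheses and notation of Lemma 2.4, with $s_g=0$ for $g\notin T$. Put $b=\lfloor k/2\rfloor$, so that $2b\le k\le3b$. Let $x=\sum_{g\in B}x_gg$ be a $b$-term sum of height at most $1$, with $B\cap E=\emptyset$. Define
$$y_\pm:=\sum_{g\in B}\big(-s_g-F_g(r)\pm\alpha x_g/4\big)g .$$
These sums have height at most $18\alpha$.

Fix a sign, and write $y=y_\pm$ and $u=f+y$. Then
$$u=\sum_{g\in T\setminus B}s_gg+r',\qquad r':=r+\sum_{g\in B}\big(-F_g(r)\pm\alpha x_g/4\big)g .$$
The last sum has height at most $3\alpha$. By (2.1),
$$\|r'\|_{\mathcal D}\le6\alpha,\qquad|F_g(r')|\le(1/4+3\theta)\alpha\quad(g\in B).\tag{2.6}$$

Run $b$ steps of the algorithm on $u$ with weakness parameter $\max\{t,1/2\}$. This is also a realization with parameter $t$. We claim that it selects no element of $B$.

Suppose that $i<b$ and $S_i\cap B=\emptyset$. Since $f-u_i\in\Sigma_{b+i}\subset\Sigma_{k-1}$, we have $d:=\|u_i\|_{\mathcal D}\ge\alpha$. The element $u_i-r'$ is a $2k$-term sum that involves no element of $B$. By (2.2) its height is at most $2(d+6\alpha)\le14d$. For $g\in B$, (2.1) and (2.6) therefore give
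$$|F_g(u_i)|\le(1/4+3\theta+28\theta)d<d/2 .$$
The claim follows by induction.

Put $S=S_b$. We have $\|Q_Su\|\le L_m\sigma_b(u)\le L_m$ and $\|Q_Sf\|\le\kappa_m\le L_m$. Hence $\|Q_Sy\|\le2L_m$. Since $S\cap B=\emptyset$, the height of $P_Sy$ is at most $2bM\cdot18\alpha\le18\theta\alpha$. Thus, for either sign,
$$\|y_\pm\|\le2L_m+18\theta\alpha\varphi(k)\le2L_m+18\theta\lambda_n .$$
As $y_+-y_-=\alpha x/2$, we obtain
$$\alpha\|x\|\le8L_m+72\theta\lambda_n\le8L_m+\lambda_n/12 .$$

Now split an arbitrary $b$-term sum of height at most $1$ into its parts on and off $E$. The last estimate and Lemma 2.4 give $\alpha\varphi(b)\le8L_m+\lambda_n/6$. By (2.4),
$$\alpha\varphi(k)\le24L_m+\lambda_n/2 .$$
Taking the supremum over $f$ and $2\le k\le n$ yields $\lambda_n\le\max\{\beta,\,24L_m+\lambda_n/2\}$. Since $\lambda_n$ is finite, $\lambda_n\le\max\{\beta,48L_m\}$. By Lemma 2.2 and $\beta,L_m\ge1$,
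$$\lambda_m\le2000\max\{\beta,48L_m\}\le10^5\beta L_m.\qquad\square$$

**Proof of Theorem 2.** Let $f=\sum_{g\in B}g$ with $1\le k=\#B\le m$. For $y\in\Sigma_{k-1}$, the difference $f-y$ is a $(2k-1)$-term sum of height at least $1$. By (2.2), $\sigma_{k-1}(f)_{\mathcal D}\ge\gamma$. Hence $\gamma\varphi(k)\le\lambda_m\|f\|$, which proves $\gamma\mu_m\le\lambda_m$.

For the other inequality we use the standard convexity estimate
$$\Big\|\sum_{g\in B}c_gv_g\Big\|\le4\max_{A\subset B}\Big\|\sum_{g\in A}v_g\Big\|,\qquad v_g\in X,\quad|c_g|\le1.\tag{2.7}$$
Take $\theta=1/(12000\mu_m)$ and adopt the hypotheses and notation of Lemma 2.4, again with $b=\lfloor k/2\rfloor$. We will show that
$$\alpha\varphi(k)\le192\mu_m\kappa_m^2+\lambda_n/2.\tag{2.8}$$
If $\#E\ge b$, then $\alpha\varphi(k)\le3\alpha\varphi(b)\le\lambda_n/4$, and (2.8) holds. Assume that $\#E<b$.

Put $u=Q_Ef$. Then $u=Q_Ev$, where $v=r+\sum_{T\setminus E}s_gg$. Lemma 2.1 gives $\|v\|_{\mathcal D}\le18\alpha$, and then $\|u\|_{\mathcal D}\le60\alpha$. For $\#A\le b$ let $u_A:=\sum_{g\in A}F_g(u)g$. By (2.1),
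$$|F_h(u-u_A)|\le\begin{cases}30\theta\alpha,&h\in A,\\|F_h(u)|+30\theta\alpha,&h\notin A.\end{cases}\tag{2.9}$$

Suppose that the set $\{g:|F_g(u)|>\alpha/2\}$ had at most $b$ elements. Taking it as $A$ would give $\|f-(P_Ef+u_A)\|_{\mathcal D}<\alpha$. This is impossible, since $P_Ef+u_A\in\Sigma_{k-1}$. So this set contains a subset $B$ with $\#B=b$.

For $A\subset B$ we have $u_A=P_Au-P_A(u-u_A)$. By (2.3) and (2.9),
$$\|u_A\|\le(1+\kappa_m)\kappa_m+60\theta\alpha\varphi(k)\le2\kappa_m^2+60\theta\lambda_n .$$
Two applications of (2.7) give
$$\frac\alpha2\Big\|\sum_{g\in B}g\Big\|\le4\max_{A\subset B}\|u_A\|,\qquad\varphi(b)\le4\mu_m\Big\|\sum_{g\in B}g\Big\|.$$
Therefore
$$\alpha\varphi(k)\le3\alpha\varphi(b)\le96\mu_m(2\kappa_m^2+60\theta\lambda_n),$$
which implies (2.8).

As before, (2.8) gives $\lambda_n\le\max\{\beta,384\mu_m\kappa_m^2\}$. Lemma 2.2 then gives $\lambda_m\le10^7\beta\kappa_m^2\mu_m^2$. The last assertion of the theorem follows from Theorem 1. □

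For the applications we need an estimate of $\lambda_m$ of bidemocracy type; compare [DKKT]. Let $\varphi^*(k)$ be defined like $\varphi(k)$, with $F_g\in X^*$ in place of $g\in X$.

**Lemma 2.5.** *For every $k\ge1$,*
$$\sigma_{k-1}(f)_{\mathcal D}\le(1+kM)\frac{\varphi^*(k)}k\|f\|.$$
*In particular, if $mM\le1$, then $\lambda_m\le2\max_{k\le m}\varphi(k)\varphi^*(k)/k$.*

*Proof.* Put $\rho=\varphi^*(k)\|f\|$. Then $\sum_{g\in A}|F_g(f)|\le\rho$ whenever $\#A\le k$. So the set $B=\{g:|F_g(f)|>\rho/k\}$ has fewer than $k$ elements. By (2.1),
$$\Big\|f-\sum_{g\in B}F_g(f)g\Big\|_{\mathcal D}\le\rho/k+M\rho.\qquad\square$$

In a Hilbert space, $n$-term sums satisfy the following inequalities [DET, Lemma 2.1]:
$$(1-(n-1)M)\sum|a_g|^2\le\Big\|\sum a_gg\Big\|^2\le(1+(n-1)M)\sum|a_g|^2.\tag{2.10}$$

**Proof of Corollary 1.** The projections are orthogonal, so $\kappa_m=1$. By (2.10), for $k\le m$ both $\varphi(k)^2$ and $\varphi^*(k)^2$ are at most $k(1+(k-1)M)\le3k/2$. Lemma 2.5 gives $\lambda_m\le3$, and the first assertion follows from Theorem 1.

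Let $t=1$ and $mM\le1/20$. We use the notation from the proof of the upper bound. The case $k=0$ is unchanged. For $k\ge1$ we now take $j=k-1$, so that $lM\le0.1$ and $\gamma'\ge0.8$. Lemma 2.3 gives $\|f_n\|_{\mathcal D}\le1.25\delta$.

Recall that $f_m=f_n-P_Sf_n$ and $F_g(f_m)=0$ on $S$. By (2.1) and (2.2),
$$\|f_m\|_{\mathcal D}\le\Big(1+\frac{mM}{1-mM}\Big)\|f_n\|_{\mathcal D}\le\frac{1.25}{0.95}\,\delta .$$
Lemma 2.5 gives $\sigma_{k-1}(e)_{\mathcal D}\le1.05^{3/2}k^{-1/2}\|e\|$. Hence $\|f_m\|_{\mathcal D}\le1.5k^{-1/2}\|e\|$.

Put $W=S\cup T$. We have $Q_Wf_m=Q_We$, and by (2.10) the Gram matrix of $W$ has least eigenvalue at least $0.9$. Therefore
$$\|f_m\|^2=\|Q_We\|^2+\|P_Wf_m\|^2\le\|e\|^2+\frac1{0.9}\sum_{g\in T\setminus S}|\langle f_m,g\rangle|^2\le3.5\|e\|^2.\qquad\square$$

**Proof of Theorem 3.** Write $N=N_m(p)\ge1$. Each $P_A$ is an orthogonal projection in $L_2$, so
$$\|P_Af\|_p\le N\|P_Af\|_2\le N\|f\|_p .$$
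By duality $\kappa_m$ has the same value in $L_p$ and $L_{p'}$, and $\kappa_m\le1+N$. In either space, for $k\le m$, one of $\varphi(k),\varphi^*(k)$ is at most $(3k/2)^{1/2}$ and the other is at most $N(3k/2)^{1/2}$. Thus $\lambda_m\le3N$, and Theorem 1 gives the upper bound.

For the lower bound it suffices to prove $N\le C(p)K\kappa_m$. Let $R_n$ be the supremum of $\|\sum a_gg\|_p$ over $n$-term sums with $\sum|a_g|^2\le1$. It is finite. Choose $n$ by Lemma 2.2 with $\theta=1/8$. By (2.10) and the averaging used for (2.4),
$$N\le\sqrt2R_m\le16\sqrt2R_n .$$
Since $R_1\le K$, we may assume that $nM\le1/8$.

Let $s=\sum_{g\in T}a_gg$ with $\#T\le n$ and $\sum|a_g|^2\le1$. Write $s_A$ for its subsum over $A$. By Khintchine's inequality there is a partition $T=A\cup B$ such that $u=s_A-s_B$ satisfies $\|u\|_p\le C_1(p)K$. We have
$$s=P_Au-P_Bu+(P_As_B+P_Bs_A).$$
By (2.1) and (2.3), the expression in parentheses is a sum over $T$ of height at most $2M\sqrt n$. Its coefficients therefore have $\ell_2$ norm at most $2Mn\le1/4$. Hence
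$$R_n\le2(1+\kappa_m)C_1(p)K+R_n/4,$$
and the required estimate follows. □

We end with the sharpness of Theorem 1. The example uses the matrix with all off-diagonal entries equal to $-M$, which is the standard extremal case for exact recovery. Sharpness of the threshold $(2m-1)M<1$ for support recovery in Hilbert spaces is known; see [TZ].

**Proposition 2.1.** *Let $t=1$ and $m\ge4$. Suppose that $\gamma=0$ or $1/(2m)\le\gamma\le1/8$. There is a normalized dictionary in the real space $\ell_1^{2m}$ with $(2m-1)M=1-\gamma$, $\kappa_m\le3$ and $\lambda_m\le4$, such that $L_m=\infty$ if $\gamma=0$ and $L_m\ge1/(10\gamma^2)$ otherwise.*

*Proof.* Let $M=(1-\gamma)/(2m-1)$. Take the unit vectors $g_1,\dots,g_{2m}$ and the functionals
$$F_{g_i}(u)=(1+M)u(i)-M\sum_lu(l).$$
This dictionary is normalized and has coherence $M$. Since $(m-1)M\le1/2$ and $mM\le1$, Lemmas 2.1 and 2.5 apply even when $\gamma=0$. For $\#A\le m$, either $P_Ag_i=g_i$, or (2.3) gives $\|P_Ag_i\|\le2mM\le2$. So $\kappa_m\le3$. Also $\varphi(k)\le k$ and $\varphi^*(k)\le2$ for $k\le m$, so $\lambda_m\le4$.

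Put $b=\lceil\gamma/M\rceil$. If $\gamma>0$, then $M\le\gamma$. In both cases, therefore, $bM\le2\gamma\le1/4$. Since $mM\ge7/16$, we have $b\le m$. Let
$$f=\sum_{i=1}^mg_i-2\gamma\sum_{i=m+1}^{m+b}g_i,\qquad\text{so that}\qquad\sigma_m(f)\le2\gamma b .$$

We show that the algorithm may select $g_{m+1},\dots,g_{2m}$ in this order. Suppose that $n<m$ such steps have been made. Then $f_n$ agrees with $f$ on the unselected coordinates, and on the selected ones it equals
$$y_n=\frac{M\big(m-2\gamma(b-n)_+\big)}{1+M-nM}.$$
Moreover, $F_{g_i}(f_n)=(1+M)(f_n(i)-y_n)$ for all $i$. We use the identity $2mM=1+M-\gamma$ in each of two cases.

- If $n<b$, then $2y_n\ge1-\gamma-4\gamma bM\ge1-2\gamma$. Hence $y_n+2\gamma\ge\max\{|1-y_n|,y_n\}$.
- If $n\ge b$, then $nM\ge\gamma$, so $2y_n\ge1$. Hence $y_n\ge|1-y_n|$.

In either case $g_{m+n+1}$ is a maximizer.

For this realization the first $m$ coordinates of $f_m$ equal $1$, so $\|f_m\|\ge m$. If $\gamma=0$, then $\sigma_m(f)=0$ and $L_m=\infty$. Otherwise
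$$L_m\ge\frac m{2\gamma b}\ge\frac{mM}{4\gamma^2}\ge\frac1{10\gamma^2}.\qquad\square$$
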